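# Critical Stochasticity Ratios for Partially Stochastic Infinitely Deep Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much of the depth of an infinitely deep Bayesian neural network must be stochastic for it to learn from $n$ observations. We study a softplus network of fixed width whose weights follow an Ornstein–Uhlenbeck prior on a window of length $r$ and are bounded and deterministic elsewhere. Up to logarithmic factors, its worst-case predictive risk over $\alpha$-Hölder regression functions of $d$ variables is
$$n^{-2\alpha/(2\alpha+d)}+\min\{1,\,1/(nr^2)\}.$$
This holds for every $\alpha>0$, every position of the window and every bounded Lipschitz choice of the deterministic weights. A vanishing fraction of stochastic depth therefore suffices for near-minimax adaptation, and learning stops at $r=n^{-1/2}$. We also show that the treatment of the weights at the end of the window changes this threshold. If they are carried forward instead of being reset, it drops to $n^{-1}$.

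## 1. Introduction

Neural ODEs (Chen et al., 2018) replace the layer index of a residual network by a continuous depth $t\in[0,1]$. Xu et al. (2022) made them Bayesian by giving the weight path an Ornstein–Uhlenbeck (OU) prior. Motivated by work of Sharma et al. (2023) at finite depth, Calvo-Ordoñez et al. (2024) then introduced Partially Stochastic Infinitely Deep Bayesian Neural Networks (PSDE-BNNs). In their *vertical cut*, noise acts only on a window $(t_1,t_2)$, whose length $r$ is the *stochasticity ratio*. They prove that PSDE-BNNs can approximate conditional distributions, and their ablation finds no relation between $r$ and performance for ratios from 10% to 70%.

However, this leaves open how small $r$ can be. Expressivity results, including the recent certificate of Linhard & Filippone (2026) at finite depth, choose the network after the target and do not involve the sample size. Learning rates are known for finite-depth Bayesian networks with sparse (Polson & Ročková, 2018), Gaussian (Kong & Kim, 2024), heavy-tailed (Castillo & Egels, 2024) and hierarchical (Nguyen et al., 2026) priors. In those works the architecture grows with $n$ or is itself random. Here the width is fixed, the weights are continuous in depth, and all the capacity for learning lies in a window that may shrink.

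Our contributions are the following:

- We determine, up to logarithms, the worst-case prior probability of approximating a Hölder function within $\varepsilon$. Its negative logarithm is $\varepsilon^{-d/\alpha}+r^{-2}$. In particular, the price of a short window is *added* to the complexity of the target and does not multiply it.
- We deduce matching upper and lower bounds on the predictive risk for all $r$ and $n$, together with contraction rates for tempered posteriors. The prior uses no knowledge of $\alpha$.
- We separate two ways of leaving the window proposed by Calvo-Ordoñez et al. (2024). The critical ratio for consistency is $n^{-1/2}$ when the weights are reset to a bounded value, and $n^{-1}$ when they continue along the prior drift.

To our knowledge, these are the first results that quantify how learning depends on the stochasticity ratio.

## 2. Background and Preliminaries

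**Nonparametric Regression.** We observe independent pairs $\mathcal D_n=(X_i,Y_i)_{i\le n}$, with $X_i$ uniform on $[0,1]^d$ and $Y_i\mid X_i\sim\mathcal N(f_0(X_i),1)$. We write $p_f$ for the conditional density with mean $f$. The Hölder ball $\mathcal H^\alpha$ consists of the functions on $\mathbb R^d$ whose derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $H$, those of top order being $(\alpha-\lceil\alpha\rceil+1)$-Hölder with constant $H$. Distances between regression functions are taken on $[0,1]^d$.

We use two classical facts. For small $\varepsilon$, the logarithms of the uniform covering and packing numbers of $\mathcal H^\alpha$ have order $\varepsilon^{-d/\alpha}$ (Kolmogorov & Tikhomirov, 1959). Every estimator, randomised or not, has worst-case squared $L^2$ risk at least $cn^{-2\alpha/(2\alpha+d)}$ on $\mathcal H^\alpha$ (Stone, 1982).

**Predictive Risk and the ELBO.** We measure how well a Bayesian model learns the conditional distribution by the average divergence of its posterior predictive (Barron, 1998):
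$$\mathcal R_n(f_0)=\frac1n\sum_{i=1}^n\mathbb E\,D_{\rm KL}\big(p_{f_0}(\cdot\mid X_i)\,\|\,p(\cdot\mid X_i,\mathcal D_{i-1})\big).$$
By the chain rule,
$$n\mathcal R_n(f_0)=\mathbb E\big[\log p_{f_0}(\mathcal D_n)-\log p(\mathcal D_n)\big].\tag{1}$$
The log evidence $\log p(\mathcal D_n)$ is the largest possible value of the Evidence Lower Bound (ELBO). A lower bound on $\mathcal R_n$ therefore limits the ELBO of every variational family.

**Tempered Posteriors.** The tempered posterior $\Pi_\beta(\cdot\mid\mathcal D_n)$ raises the likelihood to the power $\beta$. It maximises the ELBO when the KL term has weight $1/\beta$. For $\beta<1$, its contraction is controlled by prior mass (Zhang, 2006; Bhattacharya et al., 2019).

## 3. Method

### 3.1. The Network

Let $\phi(q)=\log(1+e^q)$ be the softplus function. The hidden state $h_t\in\mathbb R^D$ and the output $F_w$ are given by
$$\mathrm dh_t=f_h(h_t;w_t)\,\mathrm dt,\qquad h_0=(x,0),\qquad F_w(x)=\langle v_0,h_1\rangle,$$
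$$f_h(h;w)=V\phi(Uh+b)+o,\qquad w=(U,b,V,o).$$
Here $U\in\mathbb R^{m\times D}$, $V\in\mathbb R^{D\times m}$, and $v_0$ is any fixed unit vector. The input is padded with zeros as in Dupont et al. (2019). We fix any $D\ge d+10$ and $m\ge D+1$, and $|\cdot|$ denotes the Euclidean norm.

### 3.2. The Stochastic Window

On $[t_1,t_2]$, with $r=t_2-t_1\in(0,1]$, the prior $\Pi$ is the law of
$$\mathrm dw_t=-w_t\,\mathrm dt+\sigma\,\mathrm dB_t,$$
where $\sigma>0$ is fixed and $w_{t_1}$ is deterministic with $|w_{t_1}|\le R$. We consider two settings.

- **Deterministic continuation.** On each side of the window, $w_t$ is deterministic, bounded by $R$ and $R$-Lipschitz in $t$. It may jump at $t_2$. This covers the configurations ODEFirst ($t_2=1$) and `fix_w2` ($t_1=0$, with a reset at $t_2$), as well as the fully stochastic model ($r=1$).
- **Carried weights.** Here $t_1=0$ and $r\le1/2$, and the noise is switched off at $t_2$, so that $w_t=e^{-(t-r)}w_r$ for $t\ge r$. This is the configuration SDEFirst, with the prior drift used after the cut.

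The deterministic weights may come from earlier training, but they do not depend on $\mathcal D_n$. Constants $C,c>0$ depend only on $d,D,m,\sigma,R,\alpha,H$ and, where it appears, $\beta$. For the lower bounds over $\mathcal H^\alpha$ we assume $H\ge H_0(d,D,m,\sigma,R)$.

## 4. Learning Guarantees

In this section, we find the ratios at which learning is possible and those at which it is optimal. Sections 4.1 and 4.2 concern deterministic continuation. All proofs are in Appendix A.

### 4.1. Short Windows Barely Change the Network

Let $\Psi_-$ and $\Psi_+$ be the flows of the deterministic layers before and after the window. The network with the window skipped computes $F_*(x)=\langle v_0,\Psi_+\Psi_-(x,0)\rangle$.

**Theorem 4.1.** *There is a constant $L$ such that the event $\mathcal E$ that $F_w$ is bounded by $L$ and $L$-Lipschitz on $[0,1]^d$ satisfies $\Pi(\mathcal E^c)\le e^{-8/r^2}$. Moreover, for $Cr\le\delta\le1$,*
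$$\Pi(\|F_w-F_*\|_\infty>\delta)\le Ce^{-c\delta/r^2}.$$

Thus every target at a fixed distance from $F_*$ costs at least order $r^{-2}$ nats. Moving the state by a constant amount in time $r$ requires weights of size $r^{-1/2}$, and reaching that size in time $r$ costs order $r^{-2}$.

### 4.2. The Price of a Short Window is Paid Only Once

Define the prior cost
$$\mathcal I(f_0,\varepsilon)=-\log\Pi(\|F_w-f_0\|_\infty\le\varepsilon).$$
Our main result shows that Theorem 4.1 and metric entropy are the only obstructions.

**Theorem 4.2.** *Let $\gamma=12D+24$. For every $\alpha>0$, $r\in(0,1]$ and $0<\varepsilon\le c$,*
$$c\big(\varepsilon^{-d/\alpha}+r^{-2}\big)\le\sup_{f_0\in\mathcal H^\alpha}\mathcal I(f_0,\varepsilon)\le C\big(\varepsilon^{-d/\alpha}+r^{-2}\big)\log^\gamma\frac1{r\varepsilon}.$$

The usual way to bound prior mass is to keep all weights close to those of one good network. This is too expensive here. Already for $r=1$, keeping a Brownian path within $\varepsilon$ of a given path costs order $\varepsilon^{-2}$, which exceeds $\varepsilon^{-d/\alpha}$ when $\alpha>d/2$. Our proof cancels the noise instead:

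- We cut the window into polylogarithmically many Brownian bridges. Reversing a bridge and negating its output weights preserves its law and inverts its flow.
- The flows are analytic, so their restrictions to a segment have small entropy. Two consecutive bridges therefore cancel to very high precision with affordable probability.
- A tiny perturbation of the first bridge survives the cancellation. We use it to store a table of $N$ numbers, at an additional cost nearly linear in $N$, and later bridges amplify it.

The cancellation is an analogue of the identity $p_{2t}(e)=\sum_g p_t(g)^2$ for symmetric random walks on groups. The link between entropy and small-ball probabilities is due to Kuelbs & Li (1993) in the Gaussian case. Assembling a smooth function from Taylor polynomials, partitions of unity and coefficient tables follows Yarotsky (2017) and Lu et al. (2021). Using coordinates as registers, and obtaining squares from a second derivative, follows Kidger & Lyons (2020). For deterministic control of Neural ODEs, see Ruiz-Balet & Zuazua (2023).

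We now state the statistical consequences. Put
$$\varepsilon_{n,r}^2=n^{-2\alpha/(2\alpha+d)}+\min\Big\{1,\frac1{nr^2}\Big\}.$$

**Theorem 4.3.** *For every $\alpha>0$, $n\ge2$ and $r\in(0,1]$, the ordinary posterior satisfies*
$$c\,\varepsilon_{n,r}^2\le\sup_{f_0\in\mathcal H^\alpha}\mathcal R_n(f_0)\le C\varepsilon_{n,r}^2\log^\gamma n.$$

There are three regimes.

| Stochasticity ratio | Worst-case risk, up to logarithms |
|---|---|
| $r\ge n^{-d/(4\alpha+2d)}$ | $n^{-2\alpha/(2\alpha+d)}$, the minimax rate |
| $n^{-1/2}\le r\le n^{-d/(4\alpha+2d)}$ | $1/(nr^2)$ |
| $r\le n^{-1/2}$ | $1$ |

In the first regime the rate does not depend on $r$, in qualitative agreement with the ablation of Calvo-Ordoñez et al. (2024).

For contraction we use the truncated distance $\rho(f,g)^2=\int_{[0,1]^d}\min\{1,|f-g|^2\}\,\mathrm dx$.

**Theorem 4.4.** *For every $\beta\in(0,1)$, $\alpha>0$, $n\ge2$ and $r\in(0,1]$,*
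$$\sup_{f_0\in\mathcal H^\alpha}\mathbb E\int\rho(F_w,f_0)^2\,\Pi_\beta(\mathrm dw\mid\mathcal D_n)\le C\varepsilon_{n,r}^2\log^\gamma n.$$
*If $\alpha\le1$, the left side is also at least $c\,\varepsilon_{n,r}^2$.*

### 4.3. Carrying the Weights Past the Cut Squares the Critical Ratio

**Theorem 4.5.** *Consider carried weights.*

*(i) There is a constant function $f_0$ with $\mathcal R_n(f_0)\ge2\min\{1,1/(nr)\}$ for all $n$ and $r$.*

*(ii) For every continuous $f_0$ and $\varepsilon>0$, we have $\mathcal I(f_0,\varepsilon)\le Cr^{-1}\log(1/r)$ once $r$ is small enough. Consequently, $\mathcal R_n(f_0)\to0$ whenever $r_n\to0$ and $nr_n/\log n\to\infty$.*

For example, at $r=n^{-3/4}$ the model with carried weights learns every continuous function, whereas no bounded reset does. The reason is that $w_{t_2}$ can turn the remaining layers into an amplifier for a signal of size $r$ written in the window. The amplifier needs weights of size only $\sqrt{\log(1/r)}$. Since one could also reset to such weights, the lower bounds of Sections 4.1 and 4.2 do require a bound $R$ on the deterministic weights.

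## 5. Conclusion and Future Work

We have shown that restricting stochasticity to a window of length $r$, with bounded deterministic weights elsewhere, costs an additive $r^{-2}$ nats up to logarithms. This determines the predictive risk at every stochasticity ratio. Carrying the weights past the cut lowers the threshold for consistency from $n^{-1/2}$ to $n^{-1}$.

The upper bounds concern exact posteriors, and we have not optimised the large logarithmic exponent. We leave open the sharp contraction rate in the middle regime when $\alpha>1$, the sharp rate for carried weights, the effect of fitting the deterministic weights on the same sample, and horizontal cuts.

## A. Proofs

### A.1. Proof of Theorem 4.1

The explicit solution of the OU equation and the Gaussian maximal inequality give
$$\Pi\Big(\sup_{[t_1,t_2]}|w_t|>R+u\Big)\le Ce^{-cu^2/r}.\tag{2}$$
Suppose that $|w_t|^2\le\lambda/r$ on the window, where $\lambda\ge r$. Then $f_h(\cdot;w_t)$ is $(\lambda/r)$-Lipschitz and $|f_h(0;w_t)|\le C\lambda/r$. By Grönwall's inequality, the flow across the window is $e^\lambda$-Lipschitz and moves $h$ by at most $C\lambda e^\lambda(1+|h|)$. The maps $\Psi_\pm$ are $C$-Lipschitz and satisfy $|\Psi_\pm(0)|\le C$. Taking $\lambda$ to be a large constant proves the first claim, and $\lambda=c\delta$ proves the second. ∎

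### A.2. Proof of Theorem 4.2

For the lower bound, $\mathcal H^\alpha$ contains the centres of $\exp(c\varepsilon^{-d/\alpha})$ disjoint $\varepsilon$-balls, so one of them has cost at least $c\varepsilon^{-d/\alpha}$. By Theorem 4.1, the constant function $L+4$ has cost at least $8r^{-2}$.

For the upper bound, we first record two standard changes of measure.

**Lemma 1.** *(i) Let $\xi$ be a standard Brownian motion or bridge, and let $v$ be a Lipschitz path that vanishes where $\xi$ is pinned. For every measurable set $\mathcal A$,*
$$\mathbb P(\xi\in\mathcal A+v)\ge\mathbb P(\xi\in\mathcal A)^2\exp\Big(-\int|\dot v|^2\Big).$$
*(ii) On the window, the density of $\Pi$ with respect to the law of $w_{t_1}+\sigma B_{t-t_1}$ is at least $\exp(-\|w\|_\infty^2/\sigma^2)$.*

*Proof.* The Cameron–Martin density has second moment $\exp\int|\dot v|^2$, so (i) follows from Cauchy–Schwarz. By the formulas of Girsanov and Itô, the logarithm of the density in (ii) is at least $-(|w_{t_2}|^2+\int|w_t|^2\mathrm dt)/(2\sigma^2)$. ∎

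Throughout the proof we use the parameters
$$\ell=\Big\lceil\ell_0+\log\frac1{r\varepsilon}\Big\rceil,\quad G=\ell^6,\quad\tau=\frac rG,\quad\eta=e^{-G^2},\quad b_*=\frac{G^3}{\sqrt\tau},\quad E_0=\frac{b_*^2}{\tau}=\frac{G^8}{r^2}.$$
The constant $\ell_0$ is chosen last and large, and until the final line no other constant depends on it. In particular, $\tau$ is as small as we wish, and $b_*\le e^{C\ell}$. The proof has five steps.

**Step 1: Rescaled bridges.** Split the window into $G$ intervals of length $\tau$. On each, use time $s\in[0,1]$, state $z=h/\sqrt\tau$ and weights $\omega=(\sqrt\tau U,b,\sqrt\tau V,\sqrt\tau o)$. The equation becomes $\dot z=f_h(z;\omega_s)$. In Steps 1–4, the letters $U,b,V,o$ denote the components of $\omega$, and $\Phi^\omega$ is its time-one flow.

Let $U_*$ have $i$-th row $(\mathbf 1+e_i)^\top$ for $i\le D$ and $\mathbf 1^\top$ for $i>D$. Since $m\ge D+1$, the matrix $[U_*,\mathbf 1]$ has a left inverse $Q$. Set $\omega_*=(U_*,b_*\mathbf 1,0,0)$, and let $w_*$ be the corresponding unscaled weight. Brownian weights pinned to $w_*$ at both ends of an interval have the form
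$$\omega=\omega_*+\Sigma\xi.$$
Here $\xi$ is a standard bridge, and $\Sigma$ multiplies the $b$ coordinates by $\sigma\sqrt\tau$ and the others by $\sigma\tau$.

Let $\mathcal T$ be the set of bridges with supremum norm at most $G^{-3}$ and $\frac13$-Hölder seminorm at most $G^4$. The first condition has probability at least $e^{-CG^6}$ (Li & Shao, 2001). By Fernique's theorem, the second fails with probability at most $Ce^{-cG^8}$. Hence $\mathbb P(\mathcal T)\ge e^{-CG^6}$. For $\xi\in\mathcal T$, the components of $\Sigma\xi$ satisfy
$$|\delta U|,\ |\delta V|,\ |\delta o|\le\sigma\sqrt\tau/b_*,\qquad|\delta b|\le\sigma\sqrt\tau.\tag{3}$$

A *loop* is a deterministic path $\bar\omega$ from $\omega_*$ to itself along which $U,V,o$ have speed $O(1)$ and $b$ has speed $O(b_*)$. Since $\int|\Sigma^{-1}\dot{\bar\omega}|^2\le CE_0$, Lemma 1 gives
$$\mathbb P(\omega\in\bar\omega+\Sigma\mathcal A)\ge\mathbb P(\xi\in\mathcal A)^2e^{-CE_0}.\tag{4}$$
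A path is *tame* if $|U|,|V|,|o|\le C_1$ and $|b|\le C_1b_*$. The constant $C_1$ is large enough to cover the loops below and their perturbations by (3). Flows of tame paths, and their inverses, are globally $\Lambda$-Lipschitz with $\Lambda=e^{C_1^2}$.

We call a deterministic map $T$ a *move of cost $E$* on a compact set $\mathcal K$ if
$$\mathbb P\Big(\omega\text{ is tame and }\sup_{\mathcal K}|\Phi^\omega-T|\le\eta\Big)\ge e^{-E}.$$
A *chain* on $\mathcal K$ is a composition of moves in which the set attached to each move contains the image of $\mathcal K$ under the preceding ones. If at most $G$ consecutive bridges realise the moves of a chain, induction shows that their composed flow is within $G\Lambda^G\eta$ of it on $\mathcal K$.

**Step 2: Affine maps.** Consider the convex set
$$\mathcal C=\{z:\ |z|\le e^G,\ z_i\ge-G\tau^{-1/2}\text{ for all }i\}.$$

**Lemma 2.** *Let $T(z)=Mz+p$.*

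*(i) There is a constant $\delta_0>0$ such that, if $|M-\mathrm{Id}|+|p|\le\delta_0$, then $T$ is a move of cost $CE_0$ on $\mathcal C$.*

*(ii) Let $\lambda\ge1$, $\det M>0$ and $|M|,|M^{-1}|,|p|\le e^\lambda$. If $\mathcal K$ lies in the ball of radius $e^\lambda$ about $0$ and $\mathcal K\cup T\mathcal K\subset\mathcal C$, then $T$ is a chain of $O(\lambda)$ such moves on $\mathcal K$.*

*Proof.* (i) For $\hat A=[A,a]\in\mathbb R^{D\times(D+1)}$ with $|\hat A|\le2\delta_0$, take the loop that changes only $V$, to
$$V_s=6s(1-s)\,[A,\,a/b_*]\,Q.$$
Then $V_s(U_*z+b_*\mathbf 1)=6s(1-s)(Az+a)$. Add $\Sigma\xi$ with $\xi\in\mathcal T$, and temporarily replace $\phi$ by the identity. By (3), the coefficients of this affine vector field change by $O(\sqrt\tau)$. Its time-one map $\Gamma_\xi(\hat A)$, written as a $D\times(D+1)$ matrix, is $C$-Lipschitz in $\hat A$ and satisfies
$$\Gamma_\xi(\hat A)=[\mathrm{Id},0]+\hat A+O(|\hat A|^2+\sqrt\tau).$$
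For small $\delta_0$, the map $\hat A\mapsto\hat A-\Gamma_\xi(\hat A)+[M,p]$ sends the ball of radius $2\delta_0$ into itself. Brouwer's theorem gives $\hat A$ with $\Gamma_\xi(\hat A)=T$. Round it to a fixed $\eta^2$-net of that ball, which has at most $e^{CG^2}$ points. On $\mathcal C$ the rounding error is at most $Ce^G\eta^2\le\eta/2$.

We now restore $\phi$. Every row $u$ of $U_*$ has entries in $\{1,2\}$, so $u\cdot z\ge|z|-3DG\tau^{-1/2}$ on $\mathcal C$. The affine trajectory from $z$ moves by at most $C\delta_0(1+|z|)$. For small $\delta_0$, all pre-activations along it are therefore at least $b_*/2$. Since $0\le\phi(q)-q\le e^{-q}$, Grönwall's inequality bounds the effect of restoring $\phi$ by $Ce^{-b_*/2}\le\eta/2$.

Some net point thus works for a set of bridges of probability at least $e^{-CG^2}\mathbb P(\mathcal T)$. Apply (4).

(ii) Put $\mu=\delta_0e^{-2\lambda}$. Multiply by $\mu$, apply $M$, translate by $\mu p$, and multiply by $1/\mu$. Each dilation splits into $O(\lambda)$ moves, and these stay in $\mathcal C$ because it is convex and contains $0$. By polar decomposition, $M$ is a product of $O(\lambda)$ matrices within $\delta_0$ of the identity, whose partial products have operator norm at most $e^\lambda$. The two middle operations therefore take place in the unit ball. ∎

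**Step 3: Storing a table.** Put $\zeta=e^{-\ell^3}$, $\theta=\zeta^8$ and $S=\ell^2$. For an integer $3\le N\le e^{C\ell}$, consider the segment
$$z(a)=S(ae_1+Ne_2),\qquad 0\le a\le N+1.$$
Let $\mathcal K_1\subset\mathcal K_2\subset\mathcal C$ be its closed neighbourhoods of radii $1$ and $2$.

**Lemma 3.** *Let $y_1,\dots,y_N$ be bounded by a constant. There is a vector field $Z$, whose derivatives of orders $0$ to $3$ are bounded by $e^{C\ell}$, with*
$$|Z_3(z(j))-y_j|\le e^{-\ell}\qquad(1\le j\le N),\tag{5}$$
*and a chain $T$ of two moves on $\mathcal K_1$, each of cost $C(E_0+NG^{2D+3})$, such that*
$$T(z)=z+\theta Z(z)+O(e^{C\ell}\theta^2).$$

*Proof.* Let $\nu$ be a small constant. Take the loop $\bar\omega$ made of five linear pieces of equal duration:

1. Lower $b$ to $0$.
2. Raise the entry $V_{31}$ to $\nu$.
3. Lower the entry $U_{12}$ from $1$ to $-5$.
4. Return $V$ to $0$.
5. Return to $\omega_*$.

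Fix $\xi\in\mathcal T$, set $\omega=\bar\omega+\Sigma\xi$, and let $\Phi_s$ be its flow up to time $s$. By (3), $|V|\le2\nu$ and $|V||b|+|o|\le C\sqrt\tau\le\nu$. Hence
$$|\nabla\Phi_s-\mathrm{Id}|\le C\nu,\qquad|\Phi_s(z)-z|\le C\nu(1+|z|).$$
Let $q_s^i(a)$ be the pre-activation of neuron $i$ along the trajectory from $z(a)$. The first column of $U$ is constant along the loop and has entries at least $1$. For small $\nu$ it follows that
$$\partial_aq_s^i(a)\ge S/2\quad\text{for all }i,s,a.\tag{6}$$
On the third piece, $q_s^1(a)=S(2a+N\bar U_{12}(s))+O(\nu SN)$, which is positive at the start and negative at the end. For each $i\le N$ there is therefore a time $s_i$ in this piece with $q^1_{s_i}(i-\frac12)=0$. By (6),
$$\big|\phi'(q^1_{s_i}(j))-\mathbf 1_{\{i\le j\}}\big|\le e^{-S/4}.\tag{7}$$

*Response to a perturbation.* Let $\omega^k$ be obtained by adding $\theta k(s)$ to $b_1$. All derivatives of $\phi$ of positive order are bounded, so the variational equation gives, uniformly in $z$,
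$$(\Phi^\omega)^{-1}\Phi^{\omega^k}(z)=z+\theta Z(z)+O(\theta^2\|k\|_\infty^2),\tag{8}$$
where
$$Z(z)=\int_0^1k(s)\,\nabla\Phi_s(z)^{-1}V_se_1\,\phi'\big((U_s\Phi_s(z)+b_s)_1\big)\,\mathrm ds.$$
The derivatives of $Z$ of orders $0$ to $3$ are $O(\|k\|_\infty)$. Write $\psi_s(a)=e_3^\top\nabla\Phi_s(z(a))^{-1}V_se_1$. This is at least $\nu/2$ on the third piece, and
$$Z_3(z(j))=\int_0^1k(s)\,\psi_s(j)\,\phi'(q^1_s(j))\,\mathrm ds.\tag{9}$$

*Choice of the perturbation.* Differentiate $\partial_s\nabla\Phi_s=V\operatorname{diag}(\phi'(q_s))U\nabla\Phi_s$ in $a$. By Grönwall's inequality,
$$\sup_s|\partial_a\psi_s(a)|\le C\int_0^1\sum_{i=1}^m\big|\partial_a[\phi'(q_s^i(a))]\big|\,\mathrm ds.$$
By (6), each $\phi'(q_s^i(a))$ increases in $a$, and it lies in $[0,1]$. So the right side has integral $O(1)$ in $a$. The numbers $\mu_j=\sup_s|\psi_s(j+1)-\psi_s(j)|$ therefore satisfy $\sum_j\mu_j\le C$.

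Solve the triangular system $\sum_{i\le j}\lambda_i\psi_{s_i}(j)=y_j$. Subtracting consecutive equations gives
$$|\lambda_{j+1}|\le C+C\mu_j\sum_{i\le j}|\lambda_i|,$$
and hence $\sum_i|\lambda_i|\le CN\prod_j(1+C\mu_j)\le CN$. By (7), the measure $\sum_i\lambda_i\delta_{s_i}$, used in place of $k$ in (9), reproduces each $y_j$ within $CNe^{-S/4}$.

The factor multiplying $k$ in (9) is bounded and $\frac13$-Hölder in $s$, with constant $e^{C\ell}$. Round $s_i$ and $\lambda_i$ to multiples $s_i'$ and $\lambda_i'$ of $1/P$, and put
$$k(s)=\sum_i\lambda_i'\,P\,(1-P|s-s_i'|)_+.$$
The additional error is at most $e^{C\ell}P^{-1/3}$, so (5) holds for $P=e^{C'\ell}$ with $C'$ large. Moreover, $\|k\|_\infty+\|\dot k\|_\infty\le e^{C\ell}$, so $\bar\omega^k$ is again a loop. The function $k$ depends on $\xi$, but it belongs to a deterministic set of at most $e^{CN\ell}$ functions.

*Entropy of the flows.* On the strip $|\operatorname{Im}q|\le\pi/2$, the function $\phi$ is holomorphic with $|\phi'|\le1$, so $|\operatorname{Im}\phi(q)|\le|\operatorname{Im}q|$. By Grönwall's inequality, every tame flow extends holomorphically to $|\operatorname{Im}z|<c$, and the extension is bounded by $e^{C\ell}$ near $\mathcal K_2$.

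Cover $\mathcal K_2$ by $CNS$ cubes of small constant size. On each, Cauchy's estimates show that a Taylor polynomial of degree $CG^2$ has error at most $\eta^3$. It has $CG^{2D}$ coefficients, and each needs $CG^2$ bits at this accuracy. The restrictions of tame flows to $\mathcal K_2$ are thus covered by $\exp(CNG^{2D+3})$ closed sets of uniform diameter at most $\eta^2$.

*Cancellation.* By the pigeonhole principle, there are one function $k$ and a closed set $\mathcal A\subset\mathcal T$, of probability at least $\exp(-CNG^{2D+3})$, with two properties. First, (5) holds with this $k$ for every $\xi\in\mathcal A$. Second, as $\xi$ ranges over $\mathcal A$, each of $\Phi^\omega$ and $\Phi^{\omega^k}$ varies by at most $\eta^2$ on $\mathcal K_2$. Fix an element of $\mathcal A$, with path $\omega_0$, and let $Z$ be its vector field.

By (4), $T_1=\Phi^{\omega_0^k}$ is a move of the stated cost on $\mathcal K_1$. Next, consider the transformation
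$$(U,b,V,o)_s\longmapsto(U,b,-V,-o)_{1-s}.$$
It preserves tameness and inverts the flow. It also preserves the law of $\omega_*+\Sigma\xi$, because $V=0$ and $o=0$ at $\omega_*$. For $\omega\in\bar\omega+\Sigma\mathcal A$ and $z\in\mathcal K_2$,
$$|(\Phi^\omega)^{-1}\Phi^{\omega_0}(z)-z|\le\Lambda\eta^2\le\eta.$$
So (4) shows that $T_2=(\Phi^{\omega_0})^{-1}$ is a move of the same cost on $\Phi^{\omega_0}(\mathcal K_2)$. By (8), this set contains $T_1(\mathcal K_1)$, and $T=T_2T_1$ has the required expansion. ∎

**Step 4: Hölder functions.**

**Lemma 4.** *Let $f:\mathbb R^d\to\mathbb R$ have $\alpha$-Hölder norm $O(1)$. There is a chain of $O(\ell^5)$ moves on $[-2,2]^D$, each of cost $C(E_0+\varepsilon^{-d/\alpha}G^{2D+3})$, that is within $C\varepsilon$ of $z\mapsto f(z_1,\dots,z_d)\,v_0$.*

*Proof.* For a table as in Lemma 3, call $g(a)=Z_3(z(a))$ its *reader*. Its derivatives of orders $0$ to $3$ are bounded by $e^{C\ell}$. Define the affine map
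$$J(u)=z(u_1)+\zeta^8u_3e_3+\zeta^4\sum_{i\ne1,3}u_ie_i.$$
If $|u|\le e^{C\ell}$ and $u_1\in[0,N+1]$, then $J(u)\in\mathcal K_1$, and Lemma 3 gives
$$J^{-1}TJ(u)=u+g(u_1)e_3+O(e^{C\ell}\zeta^4).\tag{10}$$

*Instructions.* Use coordinates $1$ and $3$ as scratch space and the other $D-2$ as variables of size at most $e^{C\ell}$. Each of the following instructions can be carried out with error $e^{C\ell}\zeta$ in the whole state.

- *Replace a variable by an affine function of the variables*, with coefficients at most $e^{C\ell}$. This is one affine map, which also clears the scratch space.
- *Replace $v\in[\frac12,N+\frac12]$ by $g(v)$.* Set $u_1=v$ and $u_3=0$, apply (10), copy $u_3$ into $v$, and clear the scratch space.
- *Replace $v$ by $v^2$.* Let $g$ read the table $(0,0,1)$. Its second difference is at least $1/2$, so $g''(a_0)\ge1/2$ for some $a_0\in(1,3)$. Proceed as before with $u_1=a_0+\zeta v$, and use
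$$v^2=\frac{2\,[g(a_0+\zeta v)-g(a_0)-g'(a_0)\zeta v]}{\zeta^2g''(a_0)}+O(e^{C\ell}\zeta).$$

We check that Lemma 2(ii) applies. The maps $J^{\pm1}$ have positive determinant, and all the other affine maps are singular. In a singular map, raise the singular values to at least $\zeta^4$, choosing the sign on a null direction so that the determinant is positive. This does not affect the stated errors. Between operations, store the state $u$ as $u+e^{\ell^2}\mathbf 1\in\mathcal C$, absorbing this translation into the affine maps. Lemma 2(ii) then applies with $\lambda=C\ell^3$, so each instruction is a chain of $O(\ell^3)$ moves. Products are obtained from squares by polarisation.

*The approximant.* After an affine change of variables, assume $x\in[0,1]^d$. Put $K=\lceil\varepsilon^{-1/\alpha}\rceil$ and $N=(K+2)^d$. For $\mathbf s\in\{0,\frac12\}^d$, let $u^{\mathbf s}=Kx+\mathbf 1+\mathbf s$. Number the points $\mathbf j\in\{1,\dots,K+2\}^d$ by the affine function
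$$\operatorname{ad}(\mathbf j)=1+\sum_{i=1}^d(j_i-1)(K+2)^{i-1}.$$
Expand the Taylor polynomial of $f$ at $(\mathbf j-\mathbf 1-\mathbf s)/K$ in the monomials $x^{\mathbf n}$ of degree less than $\alpha$. Its coefficients are $O(1)$. Let $g_{\mathbf s,\mathbf n}$ read the table whose entry $\operatorname{ad}(\mathbf j)$ is the coefficient of $x^{\mathbf n}$.

With $\circ p$ denoting the $p$-th iterate, define
$$\operatorname{rd}(u)=u-\frac{\sin2\pi u}{2\pi},\qquad\operatorname{sh}(v)=\frac{3v-v^3}2,\qquad\chi(u)=\frac{1+\operatorname{sh}^{\circ p}(\cos2\pi u)}2.$$
The map $\operatorname{rd}$ is increasing and fixes the integers. Within $3/8$ of an integer, it multiplies the distance to that integer by at most $3/4$. The map $\operatorname{sh}$ is odd and preserves $[-1,1]$, so $0\le\chi\le1$ and $\chi(u)+\chi(u+\frac12)=1$. For $-1\le v\le-1/\sqrt2$,
$$1+\operatorname{sh}(v)=\tfrac12(1+v)^2(2-v)\le\tfrac12(1+v).$$
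Hence $\chi(u)\le2^{-p}$ when $u$ is farther than $3/8$ from the integers. Set
$$\hat f(x)=\sum_{\mathbf s}\ \prod_{i=1}^d\chi(u_i^{\mathbf s})\ \sum_{\mathbf n}x^{\mathbf n}\,g_{\mathbf s,\mathbf n}\big(\operatorname{ad}(\operatorname{rd}^{\circ p}(u^{\mathbf s}))\big),$$
where $\operatorname{rd}$ acts coordinatewise. All arguments of the readers lie in $[1,N]$, and the weights $\prod_i\chi(u_i^{\mathbf s})$ sum to one.

If every coordinate of $u^{\mathbf s}$ is within $3/8$ of an integer, then (5) and Taylor's theorem show that the inner sum is $f(x)+O(\varepsilon+e^{C\ell}(3/4)^p)$. Otherwise the whole term is at most $e^{C\ell}2^{-p}$ in absolute value. So $\|\hat f-f\|_\infty\le C\varepsilon$ for some $p=O(\ell)$.

*Evaluation.* Computing $\hat f$ term by term takes $O(\ell)$ instructions and cosine evaluations. All but $O(1)$ of these are $C$-Lipschitz near the values they receive, and the others are $e^{C\ell}$-Lipschitz. Cosines of accuracy $e^{-C\ell}$ therefore suffice.

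To compute $\cos y$ for $|y|\le CK$, start from $1-(2^{-p'}y)^2/2$ and apply $v\mapsto2v^2-1$ a total of $p'$ times. This map is $4$-Lipschitz on $[-1,1]$, so the error is at most $y^44^{-p'}$, and $p'=O(\ell)$ is enough. Sines are shifted cosines.

The resulting program has $O(\ell^2)$ instructions and amplifies errors by at most $e^{C\ell^2}$. Its chain has $O(\ell^5)$ moves and error at most $e^{C\ell^2}\zeta\le\varepsilon$. It needs $d+7\le D-2$ variables: the input, a running sum, a running product, an address, an iterate, a cosine and two temporaries. Loading the input and producing $\hat f\,v_0$ are two more singular affine maps. ∎

**Step 5: Assembly.** Let $W$ be the Brownian path $w_{t_1}+\sigma B_{t-t_1}$. Write $W=w^\circ+\Delta$, where $\Delta$ is the piecewise linear path with $\Delta_{t_1}=0$ and $\Delta_{t_1+j\tau}=W_{t_1+j\tau}-w_*$ for $1\le j\le G$. Then $w^\circ$ consists of $G$ independent bridges and is independent of $\Delta$. The first bridge joins $w_{t_1}$ to $w_*$, and the others are as in Step 1. Put $\bar\alpha=\lceil\alpha\rceil+1$. The $C^{\bar\alpha}$ estimates below hold on fixed bounded sets.

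*Entering the window.* In unscaled weights, consider the path that first moves $V,o$ linearly to zero and then moves $U,b$ linearly to their values in $w_*$. By Lemma 1, the first bridge stays within $\sigma\sqrt\tau G^{-3}$ of this path with probability at least $e^{-CE_0}$.

During the first half the weights are bounded. During the second half, $|V|\le\sigma/b_*$. At a fraction $s$ of that half, for bounded $h$, we have $|U|\le C(1+sb_*)$, and every pre-activation lies between $sb_*/2-C$ and $C(1+sb_*)$. Since $|\phi^{(j)}(q)|\le C_je^{-q}$ for $j\ge2$, the field $f_h$ is $O(1)$ in $C^{\bar\alpha}$ throughout. The flow $\Theta$ of this interval, in the coordinate $h$, is therefore $\mathrm{Id}+O(\tau)$ in $C^{\bar\alpha}$.

*Undoing the deterministic layers.* Let $t(s)$, $s\in[\frac13,\frac23]$, traverse one of the two deterministic intervals backwards, smoothly and with zero speed at both ends. The path $(U,b,t'V,t'o)_{t(s)}$ has flow $\Psi_-^{-1}$ or $\Psi_+^{-1}$. Regard it as a path of rescaled weights, and complete it to a loop by moving $U,b$ while $V=0$ and $o=0$. If the deterministic interval is empty, use the constant loop. By (3) and (4), with probability at least $e^{-CE_0}$ a bridge is tame and has flow
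$$\Xi_\pm=\Psi_\pm^{-1}+O(\sqrt\tau)\quad\text{in }C^{\bar\alpha}.$$

*The schedule.* Allocate the $G$ intervals, in this order, to:

1. the entry flow $\Theta$;
2. $O(\ell)$ moves that multiply $z$ by $\sqrt\tau$;
3. the flow $\Xi_-$;
4. a middle block containing all intervals not otherwise used;
5. the flow $\Xi_+$;
6. $O(\ell)$ moves that divide $z$ by $\sqrt\tau$.

Lemma 2(ii) provides the dilations, since the ball of radius $C\tau^{-1/2}$ lies in $\mathcal C$. They cancel the changes of coordinates between $h$ and $z$.

Condition on the three bridges that give $\Theta,\Xi_-,\Xi_+$, on the events above. Let $\Gamma_-(x)$ be the first $d$ coordinates of $\Xi_-\Theta\Psi_-(x,0)$, and let $\Gamma_+(y)=\langle v_0,\Psi_+\Xi_+(yv_0)\rangle$. Both are $\mathrm{Id}+O(\sqrt\tau)$ in $C^{\bar\alpha}$. Using fixed cutoffs, modify them outside $[0,1]^d$ and $[-H-2,H+2]$, respectively, so that this estimate holds globally. They are then diffeomorphisms, and
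$$f=\Gamma_+^{-1}\circ f_0\circ\Gamma_-^{-1}$$
has $\alpha$-Hölder norm $O(1)$, uniformly in the conditioning.

Fill the middle block with the chain of Lemma 4 for this $f$, followed by identity moves. There is room because $G=\ell^6$. The remaining bridges are independent of one another and of the three conditioned ones. They all realise their moves with probability at least
$$\exp\big(-CG(E_0+\varepsilon^{-d/\alpha}G^{2D+3})\big).$$
In that case $\|F_{w^\circ}-f_0\|_\infty\le C\varepsilon+CG\Lambda^G\eta\le C\varepsilon$.

*Removing the pinning.* The joint Gaussian density of the values $W_{t_1+j\tau}$ gives
$$\mathbb P(\|\Delta\|_\infty\le\eta)\ge\exp\big(-C|w_*|^2/\tau-CG\log(1/\eta)\big)\ge e^{-CE_0}.$$
On our events, $\int|V||U|\,\mathrm dt\le CG$ in unscaled weights, and $\|W\|_\infty\le Cb_*$. By Grönwall's inequality, adding $\Delta$ changes the output by at most $e^{CG}\eta\le\varepsilon$. By Lemma 1(ii), passing from $W$ to the OU prior loses a factor of at most $e^{Cb_*^2}\le e^{CE_0}$. Altogether,
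$$\mathcal I(f_0,C\varepsilon)\le C\big(G^9r^{-2}+G^{2D+4}\varepsilon^{-d/\alpha}\big).$$
Replacing $\varepsilon$ by $\varepsilon/C$ and recalling that $G=\ell^6$ completes the proof. ∎

### A.3. Proof of Theorem 4.3

For $\beta\in(0,1]$, put $Z_\beta=\int(p_{F_w}(\mathcal D_n)/p_{f_0}(\mathcal D_n))^\beta\,\Pi(\mathrm dw)$. Restricting the integral to an $\varepsilon$-ball and applying Jensen's inequality gives the standard bound (Barron, 1998)
$$-\mathbb E\log Z_\beta\le n\varepsilon^2/2+\mathcal I(f_0,\varepsilon).\tag{11}$$
By (1), $n\mathcal R_n=-\mathbb E\log Z_1$. If $r\ge n^{-1/2}$, take $\varepsilon=cn^{-\alpha/(2\alpha+d)}$ and apply Theorem 4.2. If $r<n^{-1/2}$, take $\varepsilon=L+H$ and apply Theorem 4.1. This proves the upper bound.

For the lower bound, convexity shows that the average of the $n$ predictive densities has expected KL loss at most $\mathcal R_n(f_0)$. Choose $\hat f\in\mathcal H^\alpha$ such that $p_{\hat f}$ is closest to this average in Hellinger distance. On uniformly bounded regression functions, Hellinger and $L^2$ distances are equivalent. Hence $\mathbb E\|\hat f-f_0\|_2^2\le C\mathcal R_n(f_0)$, and Stone's bound gives the term $n^{-2\alpha/(2\alpha+d)}$.

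Finally, take $f_0\equiv L+4$ and $u=\min\{n,r^{-2}\}\ge1$. The event $\{\frac1n\sum_iY_i\ge L+4\}$ has probability $1/2$ under $f_0$. By Theorem 4.1, its probability under the Bayesian marginal is at most $e^{-8/r^2}+e^{-8n}\le2e^{-8u}$. The data processing inequality and (1) give
$$n\mathcal R_n(f_0)\ge\tfrac12\log(e^{8u}/2)-\log2\ge2u.\qquad∎$$

### A.4. Proof of Theorem 4.4

A Gaussian integral gives
$$\mathbb E\Big(\frac{p_{F_w}(\mathcal D_n)}{p_{f_0}(\mathcal D_n)}\Big)^\beta=\Big(\int e^{-\beta(1-\beta)(F_w-f_0)^2/2}\,\mathrm dx\Big)^n\le e^{-c_1n\rho(F_w,f_0)^2}.$$
Let $\psi(w)$ be bounded and independent of the data. Two applications of Jensen's inequality, together with (11), give
$$\mathbb E\int\psi\,\mathrm d\Pi_\beta\le\log\int e^{\psi-c_1n\rho(F_w,f_0)^2}\,\mathrm d\Pi+\frac{n\varepsilon^2}2+\mathcal I(f_0,\varepsilon).\tag{12}$$
Taking $\psi=c_1n\rho(F_w,f_0)^2$, with $\varepsilon$ as in Section A.3, proves the upper bound.

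Now let $\alpha\le1$. A posterior draw clipped to $[-H,H]$ is a randomised estimator, so Stone's bound gives the term $n^{-2\alpha/(2\alpha+d)}$. Put $\delta=c_0\min\{1,1/(r\sqrt n)\}$, with $c_0\le1/10$ small. We may assume $\delta\ge n^{-\alpha/(2\alpha+d)}$, in which case $\delta^{-d}\le n\delta^2\le c_0^2r^{-2}$.

On $\mathcal E$, the function $F_w$ lies in a Lipschitz ball, which is covered by $\exp(C\delta^{-d})$ uniform balls of radius $\delta$. So some $L$-Lipschitz function $f_1$, bounded by $L$, has $\mathcal I(f_1,\delta)\le C\delta^{-d}$. Extend it to $\mathbb R^d$ with the same bounds, and set
$$f_0(x)=f_1(x)+A\delta\sin(x_1/\delta),\qquad A=2\pi L+2.$$
This function belongs to $\mathcal H^\alpha$ when $H\ge H_0$. Apply (12) with $\psi=r^{-2}\mathbf 1_{\mathcal E^c}$ and $\varepsilon=(A+1)\delta$. For small $c_0$,
$$\mathbb E\,\Pi_\beta(\mathcal E^c\mid\mathcal D_n)\le r^2\big(e^{-7}+Cn\delta^2\big)\le e^{-7}+Cc_0^2\le\tfrac12.$$
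On $\mathcal E$, the function $f_1-F_w$ is $2L$-Lipschitz. If $x$ and $x+\pi\delta e_1$ lie in the cube and $|\sin(x_1/\delta)|\ge1/2$, then the values of $f_0-F_w$ at these points differ by at least $A\delta-2\pi L\delta=2\delta$. Such $x$ form a set of measure at least $c$. Hence $\rho(F_w,f_0)^2\ge c\delta^2$ on $\mathcal E$, which proves the lower bound. ∎

### A.5. Proof of Theorem 4.5

(i) By (2), with probability at least $1-e^{-8/r}$ the weights are bounded by a constant on $[0,r]$, and hence on $[0,1]$. On that event, $\|F_w\|_\infty\le L'$ for a constant $L'$. Repeat the last paragraph of Section A.3 with $f_0\equiv L'+4$ and $u=\min\{n,1/r\}$.

(ii) The proof has three steps.

**Step 1: The amplifier.** Let $\varsigma\in\{\pm1\}$ be the sign of $(v_0)_D$, chosen arbitrarily if this coordinate vanishes. Put $v=(e_D+\varsigma v_0)/(1+|(v_0)_D|)$, so that $v_D=1$ and $\langle v_0,v\rangle=\varsigma$. Let $w^\dagger$ have two active neurons, with rows $\pm\sqrt\mu\,e_D^\top$ in $U$ and columns $\pm\sqrt\mu\,v$ in $V$, and let all its other entries be zero. Since $\phi(q)-\phi(-q)=q$,
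$$f_h(h;aw^\dagger)=a^2\mu\,h_D\,v\qquad(a\in\mathbb R).\tag{13}$$
Choose $\mu$ such that $\mu\int_0^{1-r}e^{-2t}\mathrm dt=\log(1+1/r)$. Then $\mu\asymp\log(1/r)$. If $w_r=w^\dagger$, the flow on $[r,1]$ is exactly $h\mapsto h+r^{-1}h_Dv$. By Grönwall's inequality, changing $w_r$ by at most $r^{C_2}$ changes this flow on bounded sets by at most $e^{C\mu}r^{C_2}$. This is $o(1)$ for a large constant $C_2$.

**Step 2: The signal.** Put $g(x)=\varsigma\,(f_0(x)-\langle v_0,(x,0)\rangle)$. Softplus networks with one hidden layer are dense in $C([0,1]^d)$ (Leshno et al., 1993). Visit the neurons of an approximation to $g$ one after another, with sufficiently fast transitions. This gives a Lipschitz path $\bar w$ on $[0,\frac12]$ from $w_0$ to $0$, independent of $r$, such that
$$\sup_{x\in[0,1]^d}\Big|\int_0^{1/2}f_h((x,0);\bar w_s)_D\,\mathrm ds-g(x)\Big|\le\varepsilon/2.$$
On $[\frac12,1]$, continue $\bar w$ linearly to $w^\dagger$. By (13), the field of this second half vanishes at $(x,0)$.

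**Step 3: The prior mass.** Consider the event
$$\sup_{t\le r}|w_t-\bar w_{t/r}|\le\sqrt r,\qquad|w_r-w^\dagger|\le r^{C_2}.$$
By Brownian scaling and the independence of a bridge from its endpoint, the corresponding centred event for $\sigma B$ has probability at least $r^C$. Also, $\int_0^1|\dot{\bar w}|^2+\|\bar w\|_\infty^2\le C\mu$ once $r$ is small in terms of $f_0$ and $\varepsilon$. Lemma 1 shows that the event has prior probability at least $\exp(-Cr^{-1}\log(1/r))$.

On this event, Grönwall's inequality gives, uniformly in $x$,
$$h_r=(x,0)+r\int_0^1f_h((x,0);\bar w_s)\,\mathrm ds+O\big(r^{3/2}\sqrt\mu+r^2\mu^2\big).$$
The remainder is $o(r)$. Steps 1 and 2 then yield $\|F_w-f_0\|_\infty\le\varepsilon/2+o(1)$, which proves the bound on $\mathcal I(f_0,\varepsilon)$.

Finally, if $r_n\to0$ and $nr_n/\log n\to\infty$, then (11) gives $\limsup_n\mathcal R_n(f_0)\le\varepsilon^2/2$ for every $\varepsilon>0$. ∎
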